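# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A FILTER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorems for the filter method of Gonzaga, Karas and Vanti. For infinite runs, under their hypotheses of compactness, smoothness and step efficiency, the minimal filter yields a stationary accumulation point. With their larger filter and their separate efficiency conditions for the two phases, every accumulation point is stationary. The proof rests on one observation: whenever the iterates visit a sublevel set of the objective, the new point has passed the filter test against the preceding visit. This removes the distinction between finitely and infinitely many filter updates. It also exhibits a merit function that controls the growth of the objective.

## 1. Introduction

Consider the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_{\mathcal E}(x)=0,\quad f_{\mathcal I}(x)\le 0,
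$$

with continuously differentiable data on $\mathbb R^n$. Put $f_i^+=f_i$ for $i\in\mathcal E$ and $f_i^+=\max\{0,f_i\}$ for $i\in\mathcal I$. Infeasibility is measured by $h(x)=\|f^+(x)\|$, in any norm.

**Filter algorithms.** A filter, as introduced by Fletcher and Leyffer [3], accepts a point if it improves either $f_0$ or $h$ with respect to each of a list of earlier iterates. Fletcher, Gould, Leyffer, Toint and Wächter [2] proved convergence for a trust region version. Gonzaga, Karas and Vanti [4] combined the filter with the inexact restoration scheme of Martínez and Pilotta [8], and reduced the requirements on the steps to a few efficiency conditions. Under the standing hypotheses below, and with (H4)–(H7) as in Sec. 2, their results for infinite runs are the following.

- **(A)** Under (H4), some accumulation point is stationary [4, Theorem 2.7].
- **(B)** Under (H5) and (H6), the objective values converge [4, Theorem 4.3].
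- **(C)** Under (H5)–(H7), with a slightly larger filter, all accumulation points are stationary [4, Theorem 4.5].

Result (A) was extended to more general steps and filters by Ribeiro, Karas and Gonzaga [11] and by Periçaro, Ribeiro and Karas [10]. Karas, Oening and Ribeiro [5] obtained the conclusion of (C) for a slanting filter.

The proofs of (A) known to us treat two regimes by different means. If the filter is updated infinitely often, a separation argument in the $(f_0,h)$ plane shows that the updates cannot accumulate at an infeasible point. Otherwise the objective is eventually monotone, and a second argument, with its own alternatives, drives $h$ to zero along a subsequence. The division into two regimes also appears in the recent analysis of funnel methods [6, Theorem 1].

**The present approach.** We follow the visits of the iterates to a sublevel set of $f_0$. Two successive visits are either successive iterates, or the first of them was followed by an increase of $f_0$ and so entered the filter. In both events the second visit was tested against the first. We use this observation at two kinds of level.

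- At levels just above $\liminf f_0(x^k)$, one passage to the limit gives a feasible accumulation point of lowest objective value. Result (A) follows, with no separation argument and no division into regimes.
- At the level of the current iterate, the observation says that a merit function $f_0+\nu h$ has decreased since the preceding visit. This replaces the geometric sequence of intervals in [4, Lemma 4.2] and the extraction of paired subsequences that follows it. We obtain (B) without (H6).

Result (C) is then deduced from (A) and (B). No lemma of [4] is assumed. As in [4], the efficiency conditions are hypotheses of the theorems; steps that satisfy them are discussed in [4, Sec. 3].

**Structure of the paper.** Sec. 2 states the algorithm and proves (A). Sec. 3 proves (B) and (C). Sec. 4 shows by an example that (C) fails for the minimal filter.

**Hypotheses.** The algorithm produces points $x^k$ and $z^k$. We assume throughout:

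**(H1)** Some compact convex set $X$ contains all $x^k$ and $z^k$.

**(H2)** The objective and the constraints have Lipschitz continuous gradients on a neighborhood of $X$.

**Optimality conditions.** Let

$$
L(z)=\{x \mid f_{\mathcal E}'(z)(x-z)=0,\ \ f_{\mathcal I}(z)+f_{\mathcal I}'(z)(x-z)\le f^+_{\mathcal I}(z)\},
$$

and let $d_c(z)=P_{L(z)}(z-\nabla f_0(z))-z$, where $P$ denotes orthogonal projection. Following [4, 9], a point $\bar x$ is *stationary* if it is feasible and $\liminf_{x\to\bar x}\|d_c(x)\|=0$.

In [4] there is a further hypothesis (H3), the Mangasarian–Fromovitz condition at feasible accumulation points, under which stationarity at these points means the Karush–Kuhn–Tucker (KKT) conditions. We do not need it. Stationarity enters our proofs only through the efficiency conditions, so they also hold word for word with "stationary" read everywhere as "KKT".

**Notation.** We write

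$$
f^k=f_0(x^k),\qquad h^k=h(x^k),\qquad \ell=\liminf_{k\to\infty}f^k,\qquad K_t=\{k\mid f^k\le t\}.
$$

The sequences $(f^k)$ and $(h^k)$ are bounded, and $K_t$ is infinite for every $t>\ell$.

## 2. The algorithm

We treat both methods of [4] together. The value $\varepsilon=0$ gives the minimal filter, and $\varepsilon>0$ gives the larger one. A pair $(a,b)$ *forbids* the points $x$ with $f_0(x)\ge a$ and $h(x)\ge b$.

**Algorithm 2.1** (Gonzaga, Karas and Vanti). Choose $x^0\in\mathbb R^n$, $\alpha\in(0,1)$ and $\varepsilon\ge0$, and let $F_0=\emptyset$. For $k=0,1,\dots$:

1. *Temporary entry.* Let $\bar F_k=F_k\cup\{(f^k-\alpha h^k,\,(1-\alpha)h^k)\}$.
2. *Feasibility phase.* If $h^k=0$, let $z^k=x^k$. Otherwise find $z^k$, not forbidden by $\bar F_k$, with $h(z^k)<(1-\alpha)h^k$. Stop if this fails.
3. *Optimality phase.* Stop if $z^k$ is stationary. Otherwise find $x^{k+1}\in L(z^k)$, not forbidden by $\bar F_k$, with $f^{k+1}\le f_0(z^k)$.
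4. *Update.* If $f^k-f^{k+1}>\min\{(h^k)^2,\varepsilon\}$, let $F_{k+1}=F_k$. Otherwise let $F_{k+1}=\bar F_k$ and call $k$ an *$h$-iteration*.

We assume from now on that the algorithm does not stop, and denote the set of $h$-iterations by $\mathcal A$. Since $x^k$ is not forbidden by $\bar F_{k-1}$, the *filter test*

$$
\alpha h^j<\max\{f^j-f^k,\ h^j-h^k\} \tag{2.1}
$$

holds whenever $k=j+1$, and also whenever $j\in\mathcal A$ and $k>j$.

**The main hypothesis.** The *filter slack* is

$$
H_k=\min\Big(\{1\}\cup\{(1-\alpha)h^j\mid j\in\mathcal A,\ j<k,\ f^j-\alpha h^j\le f^k\}\Big).
$$

**(H4)** Each feasible non-stationary $\bar x\in X$ has a neighborhood $V$ and a constant $c>0$ such that $f^k-f^{k+1}\ge c\sqrt{H_k}$ whenever $x^k\in V$.

We first record three direct consequences of the definitions, all present in [4].

**Fact 2.2.**

*(i) $h^j>0$ for $j\in\mathcal A$. Hence $H_k>0$ for all $k$.*

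*(ii) $H_k\ge\min\{1,h^k\}$.*

*(iii) Under (H4), each feasible non-stationary point of $X$ has a neighborhood containing no $x^k$ with $k\in\mathcal A$.*

*Proof.* (i) If $h^j=0$, then (2.1) gives $f^j-f^{j+1}>0$, so $j\notin\mathcal A$.

(ii) For each $j$ in the definition of $H_k$, (2.1) gives $h^k<(1-\alpha)h^j$.

(iii) For $x^k$ close enough to the point, $h^k$ is small, and

$$
(h^k)^2\le(h^k)^{3/2}\sqrt{H_k}<c\sqrt{H_k}\le f^k-f^{k+1}.\qquad\square
$$

The rest of the paper depends on the next observation.

**Fact 2.3.** *For every $t$, any two consecutive elements $j<k$ of $K_t$ satisfy (2.1).*

*Proof.* If $k\ne j+1$, then $f^{j+1}>t\ge f^j$, so $j\in\mathcal A$. $\square$

**Lemma 2.4.** *Let $t>\ell$, and let $K\subset K_t$ be an infinite set whose consecutive elements satisfy (2.1). Then*

$$
\alpha\liminf_{j\in K}h^j\le t-\ell .
$$

*Proof.* Let $j\to\infty$ along a subsequence of $K$ on which $h^j$ tends to this lower limit, and let $k$ be the successor of $j$ in $K$. Then $\limsup(h^j-h^k)\le0$ and $\limsup(f^j-f^k)\le t-\ell$. Pass to the limit in (2.1). $\square$

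**Theorem 2.5.** *Assume (H1), (H2) and (H4), and let $\varepsilon\ge0$. Then some accumulation point of $(x^k)$ is stationary.*

*Proof.* Suppose that none is. If $(h^j)_{j\in\mathcal A}$ took arbitrarily small values, then by Fact 2.2(i) and compactness $(x^j)_{j\in\mathcal A}$ would have a feasible accumulation point, contrary to Fact 2.2(iii). Hence $H=\inf_k H_k>0$.

By Fact 2.3, Lemma 2.4 applies to $K=K_t$ for every $t>\ell$. Letting $t\downarrow\ell$, we obtain a subsequence along which $f^k\to\ell$ and $h^k\to0$. We may assume that $x^k$ converges along it. The limit is feasible and non-stationary, so by (H4), along this subsequence,

$$
\limsup f^{k+1}\le \ell-c\sqrt H<\ell .
$$

This contradicts the definition of $\ell$. $\square$

**Remark.** For $\varepsilon=0$, this proof uses (2.1) only for consecutive visits to a sublevel set. It therefore remains valid if the entry of iteration $j$ is erased as soon as a later iterate with $f^k\le f^j$ has been accepted, provided that (H4) holds for the slack of the surviving entries. The usual separation argument needs the entries to persist.

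**Conditions on the two phases.** Results (B) and (C) use the following hypotheses from [4]. The first goes back to Martínez [7].

**(H5)** There is $c_0>0$ such that $h^k-h(z^k)\ge c_0\|z^k-x^k\|$ for all $k$.

**(H6)** Each feasible non-stationary $\bar x\in X$ has a neighborhood $V$ and a constant $c>0$ such that $f_0(z^k)-f^{k+1}\ge c\sqrt{H_k}$ whenever $x^k\in V$.

**(H7)** The statement (H6) holds with $\|x^{k+1}-z^k\|$ in place of $\sqrt{H_k}$.

Since $f_0$ is Lipschitz continuous on $X$, (H5) provides $M>0$ such that, for all $k$,

$$
\|z^k-x^k\|\le Mh^k,\qquad f^{k+1}\le f_0(z^k)\le f^k+Mh^k. \tag{2.2}
$$

The next lemma condenses the estimates of [4, Lemmas 2.8 and 2.9].

**Lemma 2.6.** *Under (H5) and (H6), hypothesis (H4) holds. If (H7) holds too, then each feasible non-stationary $\bar x\in X$ has constants $r,C>0$ such that*

$$
\|x^{k+1}-x^k\|\le C\,(f^k-f^{k+1})\quad\text{whenever }\|x^k-\bar x\|<r. \tag{2.3}
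$$

*Proof.* Put $D_k=f_0(z^k)-f^{k+1}$. For $x^k$ near $\bar x$ we have $h^k\le1$ and $M\sqrt{h^k}\le c/2$. Fact 2.2(ii) and (H6) then give $Mh^k\le\frac c2\sqrt{H_k}\le D_k/2$. By (2.2),

$$
f^k-f^{k+1}\ge D_k-Mh^k\ge D_k/2\ge\tfrac c2\sqrt{H_k},
$$

which is (H4). Under (H7), with a common constant $c$,

$$
\|x^{k+1}-x^k\|\le D_k/c+Mh^k\le(2/c+1)(f^k-f^{k+1}).\qquad\square
$$

## 3. Stronger conclusions

Any infinite subset of $\mathcal A\cap K_t$ also meets the assumption of Lemma 2.4. Choosing a subset along which $h^j$ tends to its upper limit, we get

$$
\alpha\limsup_{j\in\mathcal A\cap K_t}h^j\le t-\ell\qquad(t>\ell), \tag{3.1}
$$

where an upper limit over a finite set is taken to be zero. This is a restricted form of the classical lemma on filter entries [2], [4, Lemma 2.5], and it is all that we need of it.

### 3.1. The objective values

With $M$ as in (2.2), put

$$
\nu=M/\alpha,\qquad \psi^k=f^k+\nu h^k .
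$$

The algorithm never computes this merit function, but it cannot increase the objective without decreasing it.

**Lemma 3.1.** *Assume (H5). If $j<k$ and $f^{j+1},\dots,f^k$ all exceed $f^j$, then $\psi^k<\psi^j$.*

*Proof.* Fix $j$ and use induction on $k$. Let $i$ be the last index before $k$ with $f^i\le f^k$. Then $i\ge j$, and by (2.2),

$$
f^k\le f^{i+1}\le f^i+Mh^i .
$$

Fact 2.3 with $t=f^k$ shows that $i$ and $k$ satisfy (2.1). Since $f^i-f^k\le0$, this means $h^k<h^i-\alpha h^i$. Adding $\nu$ times this inequality to the preceding one gives $\psi^k<\psi^i$. Finally, either $i=j$, or $\psi^i<\psi^j$ by induction. $\square$

**Theorem 3.2.** *Assume (H1), (H2) and (H5), and let $\varepsilon\ge0$. Then $f^k\to\ell$.*

*Proof.* Fix $t>\ell$. For large $k\notin K_t$, let $j$ be the last element of $K_t$ before $k$. Then $j\in\mathcal A$, because $f^{j+1}>f^j$, and Lemma 3.1 gives

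$$
f^k\le\psi^k<\psi^j\le t+\nu h^j .
$$

Since $K_t$ is infinite, $j\to\infty$ as $k\to\infty$. For $k\in K_t$ we have $f^k\le t$. Hence (3.1) yields

$$
\limsup_{k\to\infty}f^k\le t+\frac{\nu}{\alpha}(t-\ell).
$$

Let $t\downarrow\ell$. $\square$

### 3.2. The larger filter

In [4, Lemma 4.4], the estimate (2.3) is summed up to the time at which the iterates leave a ball. We use it to reduce (C) to Theorem 2.5. Adding a distance to the objective, as we do below, is a standard device for inequalities of this type, familiar from Caristi's fixed point theorem [1].

**Theorem 3.3.** *Assume (H1), (H2) and (H5)–(H7), and let $\varepsilon>0$. Then $h^k\to0$ and every accumulation point of $(x^k)$ is stationary.*

*Proof.* By Theorem 3.2, each $K_t$ with $t>\ell$ contains all large indices. So (3.1) gives $\limsup_{k\in\mathcal A}h^k=0$. For $k\notin\mathcal A$ we have $\min\{(h^k)^2,\varepsilon\}<f^k-f^{k+1}$, and the right side tends to zero. Thus $h^k\to0$.

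Suppose that an accumulation point $\bar x$, necessarily feasible, is not stationary. Take $r$ and $C$ from Lemma 2.6, and put

$$
\phi^k=\|x^k-\bar x\|+C(f^k-\ell).
$$

The last term tends to zero. Hence $\liminf\phi^k=0$, and for large $k$ the inequality $\phi^k<r/2$ implies $\|x^k-\bar x\|<r$. By (2.3) and the triangle inequality, this in turn implies $\phi^{k+1}\le\phi^k$.

It follows that $(\phi^k)$ is eventually nonincreasing, and so tends to zero. Thus the whole sequence $(x^k)$ converges to the non-stationary point $\bar x$. Since (H4) holds by Lemma 2.6, this contradicts Theorem 2.5. $\square$

## 4. An example

The discussion in [4, Sec. 4.1] leaves open whether the minimal filter can produce an infeasible accumulation point under all the hypotheses. It can, so the condition $\varepsilon>0$ in Theorem 3.3 cannot be dropped. Consider

$$
\text{minimize } x_1^2\quad\text{subject to}\quad x_2^2-1\le0,
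$$

with $h(x)=\max\{0,x_2^2-1\}$, $\varepsilon=0$ and any $\alpha\in(0,1)$. Let

$$
z^k=(2^{-k},0),\qquad
x^k=\begin{cases}(2^{-k},0)&k\text{ even},\\ (2^{-k},2)&k\text{ odd}.\end{cases}
$$

Each $z^k$ is feasible and non-stationary, and $L(z^k)=\mathbb R^2$. The values $f^k=f_0(z^k)=4^{-k}$ decrease strictly, so the permanent filter stays empty. For even $k$ the temporary entry forbids only points with $f_0\ge f^k$, and for odd $k$ it forbids only infeasible points. Hence this is a run of Algorithm 2.1.

Hypotheses (H1) and (H2) are clear, and (H5) holds with $c_0=1$. The only feasible accumulation point is the origin, where the constraint is inactive, so (H3) holds. A feasible non-stationary point has $x_1\ne0$, and therefore has a neighborhood containing only finitely many iterates. Since $f_0(z^k)-f^{k+1}>0$ for all $k$, (H6) and (H7) follow.

Nevertheless, the odd iterates converge to the infeasible point $(0,2)$.
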